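# Exact Learning Curves for Non-Convex Stochastic Optimization with Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing generalization bounds for clipped stochastic gradient methods first decrease and then increase with the number of iterations, and they have the same form with and without momentum clipping. We ask what the worst-case population gradient actually is, as a function of the iteration budget. The losses are smooth, with gradients that are bounded at the initial point and have a bounded $\alpha$-th moment everywhere, $\alpha\in(1,2]$. In every fixed dimension $d\ge2$ we determine the whole curve, up to logarithms, for SGD with gradient and momentum clipping. We do the same for clipped SGD, apart from the last branch for some pairs with $d\ge3$ and $\alpha>1.85$. With $n$ examples, both curves descend to $n^{-1/(4-\alpha)}$, which improves the known $n^{-1/4}$ and is minimax optimal. They then rise at different polynomial speeds, eventually with dimension-dependent exponents, until the population gradient has constant order. For $\alpha<2$, clipped AdaGrad misses the optimal rate at every budget.

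## 1 Introduction

Stochastic gradient methods are usually run for many passes over one training set, and their gradients are often heavy-tailed [20]. Clipping is the standard remedy. Its effect on the training error is well understood: a bounded $\alpha$-th moment gives a gradient norm of order $T^{-(\alpha-1)/(3\alpha-2)}$ after $T$ steps [3, 20].

Li and Liu [10] studied the population gradient of three such methods: clipped SGD, SGD with both gradient and momentum clipping (SGDM), and clipped AdaGrad. Their bounds add to the training error a term that grows with the distance travelled. They interpret the resulting trade-off as implicit regularization by the number of passes. For SGD and SGDM, balancing the two terms gives the same gradient norm $(d/n)^{1/4}$, up to logarithms.

An increasing upper bound does not show that the error increases, and equal upper bounds do not show that two methods behave alike. This suggests the following question.

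> *These methods have the same training rate. What are their true learning curves, and does the second clipping operation change the curve?*

We answer it with matching upper and lower bounds. The best budget is polynomially larger than the one chosen in [10], and it gives the minimax rate. Beyond this budget the two methods separate. For example, when $d=\alpha=2$, both reach error $n^{-1/2}$ at $T=n^2$. The worst-case error of SGD returns to order one at $T=n^4$, and that of SGDM at $T=n^6$. We also show that, for $\alpha<2$, no budget makes clipped AdaGrad optimal.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. Section 6 records two concentration inequalities. All proofs are in the Appendix.

## 2 Related Work

**Generalization Bounds.** Uniform convergence of gradients was developed in [6, 12]. Lei and Tang [9] combined it with a bound on the radius of the iterates. This approach underlies [10] and the recent work [18], whose rate for the gradient norm is again $(d/n)^{1/4}$ up to subpolynomial factors. Our upper bounds also follow it. Stability gives dimension-free bounds, such as $n^{-1/6}$ for SGD with finite variance [8], and it has been extended to heavy tails [2]. To our knowledge, no earlier work determines how the population gradient of these methods grows past the best stopping time.

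**Gradient Clipping.** With fresh samples, the training rate above is optimal [20] and holds with high probability [3, 15]. For individually smooth losses, variance reduction attains $n^{-(\alpha-1)/(2\alpha-1)}$ [11]. Our upper bound for SGDM uses the momentum error decomposition of [3, 10].

**Lower Bounds.** Overfitting of gradient methods has been proved for convex losses in dimension growing with $n$ [1, 16, 19]. We borrow from this literature the idea of letting the sample steer the iterate to a bad location. Here the dimension is fixed, and the effect comes from the tails. Fazla et al. [5] obtain oracle lower bounds by forcing an algorithm to travel to a region of large variance. Our minimax bound uses the same idea under an additional moment constraint.

## 3 Preliminaries

### 3.1 Notations

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $P$, with $n\ge3$. For $w\in\mathbb R^d$, put $F(w)=\mathbb Ef(w;z)$ and $F_S(w)=\frac1n\sum_if(w;z_i)$. Let $B_\rho$ be the closed ball of radius $\rho$ about $0$, and let $[x]_a$ be the projection of $x$ onto $B_a$. This clipping map is 1-Lipschitz, and
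$$\|[x]_a\|^2\le a^{2-\alpha}\|x\|^\alpha,\qquad \|x-[x]_a\|\le a^{1-\alpha}\|x\|^\alpha. \tag{1}$$

We use the parameters of [10], with their free constants set to one:
$$\tau=T^{\frac1{3\alpha-2}},\qquad \eta=\tau^{-\alpha},\qquad R=\tau^{\alpha-1}=T^{\frac{\alpha-1}{3\alpha-2}}.$$
Thus $\eta T=R^2$, $\eta\tau=1/R$ and $\eta^2T=\tau^{\alpha-2}$. We measure the budget by $R$.

Each algorithm starts at $w_1=0$, draws $j_t$ independently and uniformly from $\{1,\dots,n\}$, and computes $g_t=[\nabla f(w_t;z_{j_t})]_\tau$. The updates are:

- **SGD:** $w_{t+1}=w_t-\eta g_t$.
- **SGDM:** $m_t=\gamma m_{t-1}+\eta g_t$ and $w_{t+1}=w_t-\eta[m_t]_{1/R}$, where $\gamma=1-\eta$ and $m_0=0$.
- **AdaGrad:** $w_{t+1}=w_t-g_t/b_t$, where $b_t^2=1+\sum_{k\le t}\|g_k\|^2$.

The error is
$$\mathcal E=\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|.$$
The positive constants $c,C$ may change from line to line. We write $X\asymp Y$ for equality up to constants. We write $X\lesssim Y$ if $X\le C\log^C(nT)\,Y$, where $C$ depends only on $d$, $\alpha$ and the confidence parameter $\delta$.

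### 3.2 Assumptions

**Assumption 1.** For every $z$, the map $\nabla f(\cdot;z)$ is 1-Lipschitz and $\|\nabla f(0;z)\|\le1$. Moreover, $F(0)-\inf F\le1$.

**Assumption 2.** For every $w$, $\mathbb E\|\nabla f(w;z)\|^\alpha\le1$.

A *problem* is a pair $(f,P)$ satisfying both assumptions. In particular, $\|\nabla F\|\le1$.

**Remark 3.** The first two conditions of Assumption 1 are those used for generalization in [10]. That paper places the moment condition and the initial gap on the training set. We place them on the population, so that the class of problems does not depend on the sample. Our hard losses are bounded below and can be shifted to be non-negative. We bound the gap rather than $F(0)$ itself, since non-negative 1-smooth losses satisfy $\mathbb E\|\nabla f\|^2\le2F$.

We call $\Phi(n,T)$ the *learning curve* of an algorithm if both of the following hold.

- **(U)** For every $\delta\in(0,1)$ and every problem, $\mathcal E\lesssim\Phi$ with probability at least $1-\delta$.
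- **(L)** For all $n\ge n_0(d,\alpha)$ and all $T$, some problem has $\mathcal E\gtrsim\Phi$ with probability at least $1/25$.

The problem in (L) may depend on $n$ and $T$.

## 4 Main Results

### 4.1 SGD with Clipping

Define
$$\theta=\max\Big\{1,\frac{d-1+\alpha}{2\alpha}\Big\},\qquad \kappa=\frac{d\,\theta}{d+\alpha}.$$
For the last branch of the upper bound we use the condition
$$d=2\qquad\text{or}\qquad 2(\alpha-1)\le(2-\alpha)\,d\,(d-1+\alpha). \tag{2}$$
It holds for all $d\ge2$ when $\alpha\le1.85$, and for all large $d$ when $\alpha<2$.

**Theorem 4.** *Fix $d\ge2$ and $\alpha\in(1,2]$ satisfying (2). The learning curve of SGD is*
$$\Phi_{\rm SGD}=\begin{cases}
R^{-1},&R\le n^{1/(4-\alpha)},\\[2pt]
R^{4/\alpha-2}\,n^{-1/\alpha},&n^{1/(4-\alpha)}\le R\le n^{1/2},\\[2pt]
\min\big\{1,\ \tau/n,\ n^{1/\alpha-1}(R^2/n)^\kappa\big\},&R\ge n^{1/2}.
\end{cases}$$
*If (2) fails, then (L) still holds, and (U) holds with $\kappa$ replaced by $d/(2\alpha)$.*

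**Remark 5.** The two rising branches have different causes. In the middle branch, sampling error gives $F_S$ a small negative curvature where $F$ is flat. SGD follows it to distance $(R^4/n)^{1/\alpha}$, beyond the radius $R$ that appears in [10].

In the last branch, one training example is responsible. At distance $n^{1/\alpha}u$, the moment condition allows it a gradient of size $n^{1/\alpha}u^{d/(d+\alpha)}$ on a small ball. The example must also lead the iterate to that ball. Its loss must therefore drop along a whole path, and this path crosses every intermediate sphere. Bounding the drop on one $(d-1)$-dimensional sphere gives $u\lesssim(R^2/n)^\theta$. For $d\ge3$, a narrow conical valley attains this bound. Both counting arguments are discrete versions of Gagliardo–Nirenberg interpolation [13].

### 4.2 SGDM with Clipping

**Theorem 6.** *Fix $d\ge2$ and $\alpha\in(1,2]$. The learning curve of SGDM is*
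$$\Phi_{\rm SGDM}=\begin{cases}
R^{-1},&R\le n^{1/(4-\alpha)},\\[2pt]
R^{1-\alpha/2}\,n^{-1/2},&n^{1/(4-\alpha)}\le R\le n^{1/\alpha},\\[2pt]
\min\big\{1,\ (nR^d)^{1/(d+\alpha)}/n\big\},&R\ge n^{1/\alpha}.
\end{cases}$$

**Remark 7.** Momentum clipping confines the iterates to $B_R$, which prevents the escape described in Remark 5. We have $\Phi_{\rm SGDM}\le\Phi_{\rm SGD}$ at every budget. On the middle branch of SGD, the two differ by the factor $(R^{4-\alpha}/n)^{1/\alpha-1/2}$. The second clipping operation thus has a polynomial statistical effect that the bounds of [10] do not detect.

### 4.3 The Best Stopping Time

Both curves attain their minimum at $R=n^{1/(4-\alpha)}$. There we can make the dependence on dimension and confidence explicit.

**Theorem 8.** *(a) Let $\alpha<2$ and $n\ge d\ge1$, and choose $T$ so that $R\asymp(n/d)^{1/(4-\alpha)}$. For every problem, SGD and SGDM each satisfy, with probability at least $1-\delta$,*
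$$\mathcal E\le C\Big(\frac dn\Big)^{\frac1{4-\alpha}}\log^C\frac{2n}{\delta},$$
*where $C$ depends only on $\alpha$.*

*(b) Let $\alpha\in(1,2]$ and $d\ge1$. For every randomized rule mapping $S$ to points $w_1,\dots,w_T$, some problem has $\mathcal E\ge\frac1{20}n^{-1/(4-\alpha)}$ with probability at least $2/5$.*

**Remark 9.** The exponent $1/(4-\alpha)$ always exceeds $1/3$. In fixed dimension it therefore improves on the exponent $1/4$ of [10] and on the exponent $(\alpha-1)/(2\alpha-1)$ of [11]. For $\alpha<2$ it also exceeds $1-1/\alpha$, the optimal exponent for estimating a mean from an $\alpha$-th moment [4]. This is possible because gradients are bounded at the initial point, a condition used in [10] but not in [4, 11]. An early-stopped method never reaches the region where the tails are heaviest.

### 4.4 AdaGrad with Clipping

**Theorem 10.** *Let $\alpha<2$, $d\ge1$ and $n\ge n_0(\alpha)$. For every $T$ and every clipping threshold $\tau\ge1$, there is a problem on which AdaGrad satisfies*
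$$\mathcal E\ge c\,n^{-\max\{1/3,\;1-1/\alpha\}}$$
*with probability at least $c$, where $c>0$ is absolute.*

**Remark 11.** Li and Liu ask whether clipped AdaGrad admits a generalization bound comparable to those of SGD and SGDM. On our class, its best rate is polynomially worse than theirs. When the training set looks noiseless, AdaGrad keeps a large stepsize and travels into a region where unseen examples matter. Theorem 10 does not exclude the weaker rate $(d/n)^{1/4}$, and our class does not impose the bounded-risk condition that [10] adds for AdaGrad.

### 4.5 Summary of Results

Table 1 compares the results for fixed $d\ge2$, omitting logarithms.

| Ref. | Algorithm | Best error | Value of $\eta T$ at which the error returns to order one |
|---|---|---|---|
| [10] | SGD, SGDM | $O(n^{-1/4})$ | not determined |
| Theorem 4 | SGD | $\Theta(n^{-1/(4-\alpha)})$ | $n^{\max\{2\alpha-2,\ 1+(\alpha-1)/(\alpha\kappa)\}}$, under (2) |
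| Theorem 6 | SGDM | $\Theta(n^{-1/(4-\alpha)})$ | $n^{2+2(\alpha-1)/d}$ |
| Theorem 8 | any | $\Omega(n^{-1/(4-\alpha)})$ | |
| Theorem 10 | AdaGrad, $\alpha<2$ | $\Omega(n^{-\max\{1/3,\,1-1/\alpha\}})$ | |

*Table 1. Summary of results.*

## 5 Conclusions

Under the schedules of [10], early stopping is necessary even in dimension two, and a well-chosen stopping time is minimax optimal. Momentum clipping leaves the best error unchanged and reduces the cost of training too long. Two cases remain open: the rising branches in dimension one, and the last exponent of SGD when (2) fails.

## 6 Auxiliary Lemmas

Write $\mathbb E_t$ for expectation given the past before step $t$.

**Lemma 12** ([7, 21]; Lemma 19 in [10]). *Let $X_1,\dots,X_T$ be real martingale differences with $|X_t|\le b$. With probability at least $1-\delta$,*
$$\sum_tX_t\le b^{-1}\sum_t\mathbb E_tX_t^2+b\log(1/\delta).$$

Any larger deterministic $b$ may be used, and optimizing it gives Bernstein's inequality. For adapted $Y_t\in[0,b]$, the lemma gives $\sum Y_t\le2\sum\mathbb E_tY_t+b\log(1/\delta)$.

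**Lemma 13** ([14, 17]; Lemma 20 in [10]). *Let $\xi_1,\dots,\xi_T$ be martingale differences in $\mathbb R^d$ with $\|\xi_t\|\le b$ and $\sum_t\mathbb E_t\|\xi_t\|^2\le\sigma^2$. With probability at least $1-\delta$, $\|\sum_t\xi_t\|\le2(b/3+\sigma)\log(2/\delta)$.*

## References

[1] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[2] H. Chen, K. Wei, X. Yuan, L. Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: from gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.

[3] A. Cutkosky, H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS, 2021.

[4] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

[5] A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

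[6] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.

[7] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[8] Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. COLT, 2023.

[9] Y. Lei, K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. IEEE TPAMI, 2021.

[10] S. Li, Y. Liu. High probability analysis for non-convex stochastic optimization with clipping. arXiv:2307.13680, 2023.

[11] Z. Liu, J. Zhang, Z. Zhou. Breaking the lower bound with (little) structure: acceleration in non-convex stochastic optimization with heavy-tailed noise. COLT, 2023.

[12] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.

[13] L. Nirenberg. On elliptic partial differential equations. Ann. Scuola Norm. Sup. Pisa, 1959.

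[14] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[15] A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. ICML, 2023.

[16] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

[17] P. Tarrès, Y. Yao. Online learning as stochastic approximation of regularization paths. IEEE Trans. Inf. Theory, 2014.

[18] Q. Tong, M. Ikeda, R. Kawasumi. High-probability guarantees for SGD under β-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

[19] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[20] J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.

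[21] T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. COLT, 2005.

## A Proofs

In the upper bounds we take $\delta<1/2$ and allow failure probability $C\delta$. Rescaling $\delta$ gives the stated results. Put
$$\ell=d\log(15nT)+\log\frac1\delta,\qquad \Lambda=\log\frac{2T}\delta,\qquad \hat g(w)=\frac1n\sum_i[\nabla f(w;z_i)]_\tau,$$
and $\xi_t=g_t-\hat g(w_t)$. Given $S$, the $\xi_t$ are martingale differences.

### A.1 Two Uniform Estimates

For a radius $\rho\ge1$, define
$$r=\min\Big\{\rho,\Big(\frac{n\rho^d}\delta\Big)^{\frac1{d+\alpha}}\Big\},\quad a=\min\{4r,\tau\},\quad V=a^{2-\alpha}+\frac{a^2\ell}n,\quad \beta=\frac1R+\sqrt{\frac{V\ell}n}.$$
Since $a\le\tau$, we have $\eta a\le1/R$ and $\eta a^{2-\alpha}\le R^{-2}$. Together with $a\ell/n\le\beta$, this gives
$$\eta a\le1/R\le\beta,\qquad \eta V\le2\beta^2. \tag{3}$$

**Lemma 14.** *Let $1\le\rho\le T$. With probability at least $1-3\delta$, every $w\in B_\rho$ satisfies*
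$$\max_i\|\nabla f(w;z_i)\|\le4r,\qquad \|\hat g(w)-\nabla F(w)\|\le C\beta,\qquad \frac1n\sum_i\|[\nabla f(w;z_i)]_\tau\|^2\le CV,$$
*where $C$ is absolute.*

*Proof.* If $r=\rho$, the first claim follows from $\|\nabla f(w;z)\|\le1+\rho$. Otherwise, take a $3r$-net of $B_\rho$ with at most $(\rho/r)^d$ points. By Markov's inequality, the probability that some training gradient at some net point exceeds $r$ in norm is at most $n(\rho/r)^dr^{-\alpha}=\delta$. Smoothness then gives the first claim.

On this event, clipping a training gradient at $\tau$ is the same as clipping it at $a$. Clipping at $a$ has population bias at most $1/R+a/n$, as the following cases show.

- If $a=\tau$, the bias is at most $\tau^{1-\alpha}=1/R$ by (1).
- If $a=4\rho$, the bias is zero.
- If $a=4r$ with $r<\rho$, then $r^\alpha\ge n$, so the bias is at most $a^{1-\alpha}\le a/n$.

The vector $[\nabla f(w;z)]_a$ has norm at most $a$ and second moment at most $a^{2-\alpha}$. Apply Bernstein's inequality to its projections, over a $1/n$-net of $B_\rho$ and a $1/2$-net of the unit sphere. There are at most $(15nT)^d$ pairs, so the sample mean deviates by at most $C(\sqrt{a^{2-\alpha}\ell/n}+a\ell/n)$ on the net. Lemma 12, applied to the squared norms, gives the last claim on the net. Passing from the net to $B_\rho$ adds at most $2/n$ and $2a/n$, respectively. ∎

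**Lemma 15.** *Let $d\ge2$, $u\ge1$ and $\rho=n^{1/\alpha}u\le T$. Put $A=n^{2/\alpha}u^{2-1/\theta}$. With probability at least $1-2\delta$,*
$$F_S(0)-F_S(w)\lesssim A/n\qquad\text{whenever }\|w\|=\rho.$$

*Proof.* Let $D(w;z)=f(w;z)-f(0;z)$. Integrating along a segment and using Assumption 2 gives
$$\mathbb E|D(w;z)-D(w';z)|^\alpha\le\|w-w'\|^\alpha.$$
The number $s_*=n^{1/\alpha}u^{(d-1)/(d-1+\alpha)}\in[1,\rho]$ satisfies $n(\rho/s_*)^{d-1}=s_*^\alpha$. Put $s_k=2^{-k}\rho$ for $0\le k\le J$, where $s_J\in(s_*/2,s_*]$. At level $k$, choose an $s_k$-net of the sphere with at most $C(\rho/s_k)^{d-1}$ points. Link each point to a nearest point of the preceding level, and link level zero to the origin. A link at level $k$ has length at most $2s_k$.

Markov's inequality and a union bound give the following for all $i$, with probability at least $1-\delta$.

- The increment of $D(\cdot;z_i)$ along each level-$k$ link is $\lesssim s_k\big(n(\rho/s_k)^{d-1}\big)^{1/\alpha}$.
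- At each level-$J$ point, $\|\nabla f(\cdot;z_i)\|\lesssim s_*$.

The first bound is a power of $s_k$, so it is largest at an endpoint. It is therefore at most $C\max\{\rho n^{1/\alpha},s_*^2\}=CA$. By smoothness, the increment from a point of the sphere to its nearest level-$J$ point is $\lesssim s_*^2$. Summing over the $O(\log(2T))$ levels gives $|D(w;z_i)|\le A'$ on the sphere, for a deterministic $A'$ with $A\le A'\lesssim A$.

On the sphere, $\mathbb E|D|^\alpha\le\rho^\alpha\le A'^\alpha/n$. By (1), the variable $[D]_{A'}$ has bias at most $A'/n$ and second moment at most $A'^2/n$. Apply Bernstein's inequality on a $1/(n\rho)$-net, and use that $D$ is $2\rho$-Lipschitz on $B_\rho$. This gives
$$\big(F_S(0)-F_S(w)\big)-\big(F(0)-F(w)\big)\lesssim A/n.$$
Finally, $F(0)-F(w)\le1\le A/n$. ∎

### A.2 Proof of Theorem 4: Upper Bound

Fix a radius $\rho$ and a sample satisfying Lemma 14. Let $N$ be the largest $t\le T$ such that $w_1,\dots,w_t\in B_\rho$. Steps have length at most one, so $N=T$ when $\rho=T$. If a radius chosen below exceeds $T$, we replace it by $T$, which can only decrease $\beta$.

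**Lemma 16.** *Let $Q$ be 1-smooth. Suppose that $\|\hat g-\nabla Q\|\le b$ and $\|\nabla Q\|\le G$ on $B_\rho$, where $G\ge1$. Put $X=\eta\sum_{t\le N}\|\nabla Q(w_t)\|^2$. With probability at least $1-3\delta$,*
$$X\le4\big(Q(0)-Q(w_{N+1})\big)+2R^2b^2+C\Lambda(G+\eta^2TV),$$
$$\|w_{N+1}\|\le R\sqrt X+R^2b+C\Lambda\big(1+\sqrt{\eta^2TV}\big).$$

*Proof.* For $t\le N$, smoothness gives
$$Q(w_{t+1})-Q(w_t)\le-\frac\eta2\|\nabla Q(w_t)\|^2+\frac\eta2b^2-\eta\langle\nabla Q(w_t),\xi_t\rangle+\frac{\eta^2}2\|g_t\|^2.$$
The event $\{t\le N\}$ is determined before step $t$. The stopped inner-product terms are therefore martingale differences. They are bounded by $2G$, and their conditional variances sum to at most $C\eta VX$. Lemma 12 with parameter $2G+4C\eta V$ bounds their sum by $X/4+C\Lambda(G+\eta V)$. The same lemma gives $\eta^2\sum_{t\le N}\|g_t\|^2\le C\eta^2TV+\Lambda$. Summing and using $\eta\le\eta^2T$ proves the first claim.

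For the second claim, write $g_t=\nabla Q(w_t)+(\hat g-\nabla Q)(w_t)+\xi_t$. Bound the three sums by Cauchy–Schwarz, by the hypothesis, and by Lemma 13, respectively. ∎

Take $Q=F$, $G=1$ and $b=C\beta$. By (3), $X\le C\Lambda R^2\beta^2$. Hence
$$\|w_{N+1}\|\le C_1\Lambda R^2\beta,\qquad\text{and}\qquad \mathcal E\le C\sqrt\Lambda\,\beta\ \text{ if }N=T. \tag{4}$$

**Short budgets.** Suppose $R^2\le cn/(\Lambda\ell)$ for a small absolute $c$. We always have
$$\beta\le1/R+2\sqrt{\rho^{2-\alpha}\ell/n}+4\rho\ell/n. \tag{5}$$
Choose $\rho=C\max\{\Lambda R,(\Lambda^2\ell R^4/n)^{1/\alpha}\}$ with $C$ large. Then $C_1\Lambda R^2\beta<\rho$, so (4) forces $N=T$ and gives
$$\mathcal E\le C\max\big\{\Lambda/R,\ (\Lambda^2\ell/n)^{1/\alpha}R^{4/\alpha-2}\big\}. \tag{6}$$
This proves (U) in this range, with an absolute constant $C$.

**Long budgets.** Suppose $R^2>cn/(\Lambda\ell)$. Then $1/R\lesssim n^{1/\alpha-1}$. Since $\tau\ge R$, also $1/R\lesssim\tau/n$. Take $\rho=T$ in (4), and use $a\le\tau$ and $\tau^{2-\alpha}/n=R^{-1}\cdot\tau/n$. This gives
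$$\mathcal E\lesssim\min\{1,\tau/n\}. \tag{7}$$

Put $H=\max\{1,R^2/n\}$. Let $\theta'=\theta$ if (2) holds, and let $\theta'=(d+\alpha)/(2\alpha)\ge\theta$ otherwise. It remains to prove
$$\mathcal E\lesssim n^{1/\alpha-1}H^{d\theta'/(d+\alpha)}. \tag{8}$$
For the remaining budgets with $R^2\le n$, this bound agrees with $\Phi_{\rm SGD}$ up to logarithms.

Let $M\ge1$ be a polylogarithmic factor chosen below, and set
$$u=MH^{\theta'},\qquad \rho=n^{1/\alpha}u,\qquad y=u^{d/(d+\alpha)},\qquad A=n^{2/\alpha}u^{2-1/\theta'}.$$
Then $n^{1/\alpha}y\le r\le Cn^{1/\alpha}y$, $V\lesssim r^2/n$ and $\beta\lesssim r/n$. By (4), the bound (8) follows once $N=T$. It also follows from (7) if $4r>\min\{n,\tau\}$. We may therefore assume $4r\le\min\{n,\tau\}$ and $\rho\le T$. No training gradient is then clipped in $B_\rho$, so $\hat g=\nabla F_S$ and $\|\nabla F_S\|\lesssim1$ there.

We claim that
$$\eta^2TV\lesssim\tau^{\alpha-2}r^2/n\lesssim A/n. \tag{9}$$
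If (2) fails, then $A\asymp r^2$ and (9) is immediate. If (2) holds, then $r^2\asymp Ay^\nu$, where
$$\nu=\frac1\kappa-\frac{2\alpha}d=\begin{cases}1-\alpha/2,&d=2,\\[2pt] \dfrac{2\alpha}{d(d-1+\alpha)},&d\ge3.\end{cases}$$
Since $r\le\min\{n,\tau\}$, we have $y\le r/n^{1/\alpha}\le\tau^{1-1/\alpha}$. Condition (2) gives $\nu(1-1/\alpha)\le2-\alpha$, which proves (9).

Suppose that $N<T$. The step from $w_N$ to $w_{N+1}$ crosses the sphere of radius $\rho$ and has length at most one. Lemma 15 and smoothness give $F_S(0)-F_S(w_{N+1})\lesssim A/n$. Lemma 16 with $Q=F_S$ and $b=0$, together with (9), now yields
$$\rho<\|w_{N+1}\|\lesssim R\sqrt{A/n}\le\sqrt{HA}=\rho M^{-1/(2\theta')}.$$
The hidden factor does not depend on $M$. A sufficiently large polylogarithmic $M$ gives a contradiction, so $N=T$. ∎

### A.3 Proof of Theorem 6: Upper Bound

Steps have length at most $\eta/R$, so all iterates lie in $B_R$. Apply Lemma 14 with $\rho=R$. The error $e_t=m_t-\nabla F(w_t)$ equals
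$$\eta\sum_{k\le t}\gamma^{t-k}\Big(\xi_k+(\hat g-\nabla F)(w_k)+\nabla F(w_k)-\nabla F(w_t)\Big)-\gamma^t\nabla F(w_t).$$
By Lemma 13, a union bound and (3), the martingale part has norm at most $C\Lambda(\eta a+\sqrt{\eta V})\le C\Lambda\beta$ for all $t$. The bias contributes at most $C\beta$. The gradient differences contribute at most $\eta\sum_j\gamma^jj\eta/R\le1/R$. Thus $\|e_t\|\le C\Lambda\beta+\gamma^t$, and the average of $\gamma^t$ over $t\le T$ is at most $R^{-2}$.

Every vector $m$ satisfies $\langle m,[m]_{1/R}\rangle\ge(\|m\|-1/R)/R$. Consequently,
$$F(w_{t+1})\le F(w_t)-\frac\eta R\Big(\|\nabla F(w_t)\|-2\|e_t\|-\frac1R\Big)+\frac{\eta^2}{2R^2}.$$
Summing and using $\eta T=R^2$ gives
$$\mathcal E\le C\Lambda\beta. \tag{10}$$
If $R^\alpha\le n$, then (5) gives $\beta\lesssim1/R+\sqrt{R^{2-\alpha}/n}$. If $R^\alpha\ge n$, then $r^\alpha\ge n$ and $\beta\lesssim r/n\lesssim(nR^d)^{1/(d+\alpha)}/n$. Together with $\mathcal E\le1$, this proves (U). ∎

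### A.4 The Hard Problems

**The decreasing branch.** Take a deterministic loss that depends on the first coordinate $x$ and has derivative
$$-\min\{1/(2R),\,(R+1-x)_+\}. \tag{11}$$
This is a problem. Both algorithms move at most $R/2$, so $\mathcal E=1/(2R)$.

Put $L=\log(nT)$ and $r_0=n^{1/(4-\alpha)}$. Both curves are continuous piecewise powers of $R$, so (11) proves (L) for $R\le L^2r_0$. From now on assume
$$R\ge L^2r_0. \tag{12}$$
In A.4–A.6, constants may depend on $d$ and $\alpha$, and $o(1)$ is uniform in $T$ as $n\to\infty$.

**Parameters.** We now treat $r$ as a free parameter with
$$r_0\le r\le c_*\min\{n,\tau\}. \tag{13}$$
The constant $c_*$ will be taken small, and the constants of the construction do not depend on it. Define
$$p=\max\{r^{-\alpha},1/n\},\quad \mu_0=\sqrt{p/n},\quad u=\max\{1,r/n^{1/\alpha}\}^{\frac{d+\alpha}d},\quad \lambda=u^{-1/\theta}.$$
We will always choose $r$ so that
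$$\lambda\mu_0R^2\ge L^2. \tag{14}$$
Let $k=\lceil u^{\alpha/((d+\alpha)(d-1))}\rceil$, $K=k^{d-1}$ and $\rho=Kr$. Let $\omega=1$ if $d=2$ and $\omega=\sqrt\lambda$ if $d\ge3$. Then $r'=\lambda\rho/\omega$ satisfies
$$r'\le Cr,\qquad p\,\omega^{d-1}r'^\alpha\le C,\qquad p\,r^\alpha\le K^d. \tag{15}$$
Indeed, if $u=1$, then $K=\omega=1$, $r'=r$ and $p=r^{-\alpha}$. If $u>1$, then $p=1/n$ and $\rho\asymp n^{1/\alpha}u$. In that case $r'\asymp n^{1/\alpha}$ for $d=2$, and $r'\asymp n^{1/\alpha}u^{(d-1)/(d-1+\alpha)}$ for $d\ge3$. Substitution gives (15).

**Centres.** Number the residue classes of $\mathbb Z^{d-1}$ modulo $k$ by $0,\dots,K-1$, and let $\iota(j)$ be the number of the class of $j$. Define $K^d$ centres
$$v_j=(\rho+r\iota(j))\,(1,j/k^d),\qquad j\in\{0,\dots,k^d-1\}^{d-1}.$$
Their norms lie in $[\rho,2\sqrt d\rho]$. They are $r$-separated: different classes differ by at least $r$ in the first coordinate, and two centres of the same class differ by at least $\rho k/k^d=r$ in another coordinate.

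Their directions lie in the positive orthant and are $ck^{-d}$-separated. When there are several centres, the line through $0$ and one centre therefore stays at distance at least $c\rho k^{-d}\ge cr/K\ge cn^{1/\alpha}>1$ from the others.

**Losses.** Let $W(y)=\frac14(1-\|y\|^2)_+^2$. Fix a smooth compactly supported function $\chi$ that equals one on $B_{3\sqrt d}$. For a centre $v$ with direction $e=v/\|v\|$, put
$$\Gamma_v(w)=\frac\lambda{2\omega^4}\big(\langle w,e\rangle-(1-\omega^2)\|w\|\big)_+^2,$$
$$\psi_v(w)=\chi(w/\rho)\big(\langle w,e\rangle+\Gamma_v(w)\big)+r^2W\Big(\frac{w-v}r-\frac e2\Big).$$
An example is a pair $z=(v,\sigma)$. The centre $v$ is uniform. Independently, $\sigma=\pm1$ with probability $p/2$ each, and $\sigma=0$ otherwise. The loss is
$$f(w;v,\sigma)=-c_0\Big(\sum_{v'}W(w-v')+\sigma\psi_v(w)\Big).$$
Thus $F=-c_0\sum_{v'}W(\cdot-v')$ is flat apart from disjoint wells of depth $c_0/4$.

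We check the assumptions. On the open convex cone where $U(w)=\langle w,e\rangle-(1-\omega^2)\|w\|$ is positive,
$$U\le\omega^2\|w\|,\qquad \|\nabla U\|^2\le2\omega^2,\qquad \|\nabla^2U\|\le1/\|w\|.$$
Hence $\Gamma_v\le\lambda\|w\|^2/2$, $\|\nabla\Gamma_v\|\le\sqrt2\lambda\|w\|/\omega$ and $\|\nabla^2\Gamma_v\|\le3\lambda/\omega^2\le3$ on the cone. The gradient of $\Gamma_v$ is continuous and vanishes off the cone. It follows that $\nabla\psi_v$ is $C$-Lipschitz. Also $\|\nabla\psi_v(0)\|=1$.

By the two separation properties, a fixed $w$ lies in at most a fraction $C(\omega^{d-1}+K^{-d})$ of the cones, and in the support of the last term of $\psi_v$ for at most $C$ centres. So (15) gives
$$\mathbb E\|\sigma\nabla\psi_v(w)\|^\alpha\le Cp\big(1+(\omega^{d-1}+K^{-d})r'^\alpha+K^{-d}r^\alpha\big)\le C.$$
A small constant $c_0\le1$ therefore makes $(f,P)$ a problem.

**The sample.** With probability at least $1/20$, all examples with $\sigma\ne0$ share one centre $v$, the sample mean $\mu$ of $\sigma$ lies in $[\mu_0/2,10\mu_0]$, and the sample mean of $|\sigma|$ is at most $100p$.

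If $p=1/n$, it suffices that exactly one sign is nonzero and that it is positive. This has probability at least $\frac12(1-1/n)^{n-1}>1/6$.

If $p>1/n$, there is only one centre. The sum of the signs is symmetric, with variance $np$ and fourth moment at most $4(np)^2$. The Paley–Zygmund inequality gives $\mathbb P(\mu\ge\mu_0/2)\ge9/128$. Each of the two upper bounds fails with probability at most $1/100$, by Chebyshev's and Markov's inequalities.

**The sampled indices.** Fix such a sample. Let $\sigma_t$ be the sign drawn at step $t$, and let $B=\lceil nL^2\rceil$. With probability $1-o(1)$, every interval $I\subseteq\{1,\dots,T\}$ satisfies
$$\Big|\sum_{t\in I}(\sigma_t-\mu)\Big|\le\frac\mu{10}(|I|+B),\qquad \sum_{t\in I}|\sigma_t|\le200p(|I|+B). \tag{16}$$
To see this, use Lemma 12 with parameter $1000p/\mu$ for the first bound and with parameter $1$ for the second. Since $\mu^2/p\ge1/(4n)$, each bound fails with probability at most $2\exp(-cL^2)$. There are at most $T^2$ intervals.

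For large $n$, the sample event and (16) hold together with probability at least $1/25$. The rest of the argument is deterministic.

**Reduction to a line.** Write $v=se$ with $\|e\|=1$. For $x\in[-1,s+1]$, every training gradient at $xe$ equals $c_0(h(x)-\sigma\phi(x))e$, and $\nabla F(xe)=c_0h(x)e$. Here
$$h(x)=(x-s)\big(1-(x-s)^2\big)_+,\qquad \phi(x)=1+\lambda x_++r|y|(1-y^2)_+,\qquad y=\frac{x-s}r-\frac12.$$
Both functions are $C$-Lipschitz, and for large $n$,
$$1+\lambda x_+\le\phi\le Cr,\qquad \phi\ge r/4\ \text{ on }[s-1,s+1],\qquad |h|\le4\phi/r. \tag{17}$$
By (13), these gradients are not clipped when $c_*$ is small. Both algorithms thus have $w_t=x_te$ as long as $x_t$ remains in $[-1,s+1]$. The arguments below show inductively that it does.

Put $\varepsilon=\mu r$, $q=p/\mu$ and $\zeta=\eta B$. We will use
$$\zeta=o(1),\qquad pr\le1,\qquad q\le2r^{2-\alpha}=o(r),\qquad pq\le2,\qquad \varepsilon R\ge L^2/2. \tag{18}$$
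The first follows from (12) and $\eta=R^{-\alpha/(\alpha-1)}\le R^{-(4-\alpha)}$. The next three follow from (13), $q\le2\sqrt{np}$ and $n\le r^{4-\alpha}$. The last holds because
$$\mu_0r=\max\big\{\sqrt{r^{2-\alpha}/n},\ r/n\big\}\ge1/r_0. \tag{19}$$
Also $\varepsilon\le10\max\{n^{1/\alpha-1},c_*\}$, so $\varepsilon$ is smaller than any prescribed constant. Finally, $\log(2+s)\le CL$.

### A.5 Proof of Theorem 4: Lower Bound

**Dynamics.** Divide the steps into blocks of length $B$. Consider a block starting at $x\in[0,s+1/3]$. By (16)–(18), its total movement is at most $C\zeta(1+pr)=o(1)$. In particular, $\phi(x_t)\le2\phi(x)$ throughout the block. The last bound in (17) then improves the estimate of the movement to $C\zeta\phi(x)(1/r+p)$. Hence
$$\sum_{\rm block}|\sigma_t|\,|\phi(x_t)-\phi(x)|\le C\zeta q(1/r+p)\,B\mu\phi(x)=o\big(B\mu\phi(x)\big).$$
With (16), this gives
$$\tfrac12B\mu\phi(x)\le\sum_{\rm block}\sigma_t\phi(x_t)\le2B\mu\phi(x). \tag{20}$$

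The displacement over the block is $c_0\eta\sum(\sigma_t\phi(x_t)-h(x_t))$. If $x\le s-1/4$, then $h(x_t)\le0$ throughout, so $1+\lambda x$ grows by a factor of at least $1+c_0\zeta\mu\lambda/2$. By (14), some block therefore starts in $[s-1/3,s+1/3]$ within $B+CL/(\eta\mu\lambda)=o(T)$ steps.

If $x\in[s+1/4,s+1/3]$, then $h(x_t)\ge1/5>2\mu\phi(x)$ throughout, because $\varepsilon$ is small. Such a block moves left. Thus all later blocks start in $[s-1/3,s+1/3]$.

Sum the displacements over the later complete blocks. By (17) and (20),
$$\sum h(x_t)\ge(1-o(1))\frac{T\varepsilon}8-\frac1{c_0\eta}.$$
Since $1/\eta=T/R^2=o(T\varepsilon)$, we obtain $\mathcal E\ge c\mu_0r$.

**Choice of $r$.** The product $\lambda\mu_0$ decreases with $r$. Equality holds in (14) at
$$r_1=\begin{cases}\big(R^4/(nL^4)\big)^{1/\alpha},&R^2\le nL^2,\\[2pt] n^{1/\alpha}\big(R^2/(nL^2)\big)^\kappa,&R^2\ge nL^2.\end{cases}$$
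Take $r=\min\{r_1,c_*n,c_*\tau\}$. By (12), $r\ge r_0$ for large $n$, so (13) and (14) hold.

If $R^2\le n$, then $(R^4/n)^{1/\alpha}\le R^{2/\alpha}\le\min\{n,\tau\}$. Hence $r=r_1$ for large $n$, and $\mu_0r=L^2r_1/R^2\gtrsim\Phi_{\rm SGD}$. If $R^2\ge n$, then $r_1\gtrsim n^{1/\alpha}(R^2/n)^\kappa$, and $\mu_0r\ge r/n\gtrsim\Phi_{\rm SGD}$. Condition (2) was not used. ∎

### A.6 Proof of Theorem 6: Lower Bound

**Choice of $r$.** Take
$$r=c_*\min\{R,\ (nR^d)^{1/(d+\alpha)},\ n\}.$$
Condition (13) follows from (12), $r_0^\alpha\le n$ and $R\le\tau$. We next check (14). If $u=1$, then $\lambda\mu_0R^2\ge\sqrt{R^{4-\alpha}/n}\ge L^2$. If $u>1$, then $u\le R/n^{1/\alpha}$, so
$$\lambda\mu_0R^2\ge Rn^{1/\alpha-1}\ge R/r_0\ge L^2.$$
We also have $s\le C\max\{r,(r^{d+\alpha}/n)^{1/d}\}\le Cc_*R$. By (19), $\mu_0r\ge c\,\Phi_{\rm SGDM}$. It suffices to prove $\mathcal E\ge c\varepsilon$.

**Dynamics.** The momentum is $m_t=c_0(\bar h_t-Y_t)e$, where
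$$\bar h_t=\eta\sum_{j=0}^{t-1}\gamma^jh(x_{t-j}),\qquad Y_t=\eta\sum_{j=0}^{t-1}\gamma^j\sigma_{t-j}\phi(x_{t-j}).$$
Since $|x_{t-j}-x_t|\le j\eta/R$ and $h(x_1)=0$, we have $|\bar h_t-h(x_t)|\le C/R$.

Summation by parts in (16) gives
$$\Big|\eta\sum_{j<t}\gamma^j(\sigma_{t-j}-\mu)\Big|\le\frac\mu{10}(1+\zeta),\qquad \eta\sum_{j<t}(1-\eta/2)^j|\sigma_{t-j}|\le Cp.$$
Moreover, $j\eta\gamma^j\le(1-\eta/2)^j$. Replacing $\phi(x_{t-j})$ by $\phi(x_t)$ in $Y_t$ therefore changes it by at most $Cp/R$. This is $o(\mu)$, because $q=o(r)$ and $r\le R$. Hence
$$\mu\phi(x_t)/3\le Y_t\le2\mu\phi(x_t)\qquad\text{for }t\ge1/\eta.$$

The first $\lceil1/\eta\rceil=o(T)$ steps move the iterate by at most $2/R$. After that, and until $x_t$ first exceeds $s$, we have $\bar h_t\le0$, so
$$x_{t+1}-x_t\ge\eta\min\{1/R,\ c_0\mu(2+\lambda x_t)/6\}.$$
The first term attains the minimum on at most $(s+2)R/\eta\le T/4$ steps, provided $c_*$ is small. The second attains it on at most $CL/(\eta\mu\lambda)=o(T)$ steps.

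On $[s,s+\varepsilon/24]$, (17) and (18) give $Y_t-\bar h_t\ge\varepsilon/24-C/R\ge1/(c_0R)$. The iterate then moves right by exactly $\eta/R$ per step, and crosses this interval in $o(T)$ steps. On $[s+1/4,s+1/3]$, we have $\bar h_t\ge1/5>Y_t$, so it moves left. Every step has length $o(\varepsilon)$.

Consequently $x_t\in[s+\varepsilon/30,s+1/3]$ for all $t\ge T/2$. On this interval $h\ge\varepsilon/40$, so $\mathcal E\ge c_0\varepsilon/80$. ∎

### A.7 Proof of Theorem 8

(a) The bounds (5), (6) and (10) hold for every $d\ge1$ with absolute constants. Here $\Lambda$ and $\ell/d$ are at most $C\log(2n/\delta)$, and $d/n\asymp R^{\alpha-4}$.

For SGDM, substitute $\rho=R$ in (5) and (10). For SGD, use (6) if $R^2\le cn/(\Lambda\ell)$. Otherwise $R^{2-\alpha}\le C\log^2(2n/\delta)$, and the claim follows from $\mathcal E\le1$.

(b) We use Le Cam's two-point method. Put $\rho=n^{1/(4-\alpha)}$, $\varepsilon=1/(10\rho)$, $p=\rho^{-\alpha}$ and $b=\rho^{\alpha-2}/10$. The loss depends on the first coordinate $x$, with $f'(x;\sigma)=\frac12(h(x)+\sigma\phi(x))$, where
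$$h(x)=\min\{\varepsilon,\,-\varepsilon+(x-\rho)_+\},\qquad \phi(x)=\min\{x_+,\,\rho,\,(4\rho-x)_+\}.$$
Under $P_\pm$, let $\sigma=1$ with probability $p(1\pm b)/2$, let $\sigma=-1$ with probability $p(1\mp b)/2$, and let $\sigma=0$ otherwise.

The derivative $f'$ is 1-Lipschitz, equals $-\varepsilon/2$ at zero, and has $L^\alpha$ norm at most $(\varepsilon+1)/2$. The population derivatives are $F'_\pm=\frac12(h\pm\varepsilon\phi/\rho)$. They are negative for $x\le0$, non-negative for $x\ge2\rho$, and at most $\varepsilon$ in absolute value. So both pairs are problems.

At every $x$,
$$|F'_+(x)|+|F'_-(x)|=\max\{|h(x)|,\ \varepsilon\phi(x)/\rho\}=\varepsilon.$$
Every output thus has error at least $\varepsilon/2$ for one of the two problems. On the other hand,
$$\mathrm{KL}(P_+^n\,\|\,P_-^n)=npb\log\frac{1+b}{1-b}\le3npb^2=0.03.$$
By Pinsker's inequality, the total variation distance is below $0.13$. For one of the problems, $\mathcal E\ge\varepsilon/2$ therefore holds with probability at least $(1-0.13)/2>2/5$. ∎

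### A.8 Proof of Theorem 10

The losses below depend on one coordinate. On the samples considered, all training gradients have norm at most one, so clipping is inactive. For $T\le3$, the loss (11) with $R$ replaced by $3$ gives $\mathcal E=1/6$.

**The case $4\le T\le n^{4/3}$.** Let $f'(x;\sigma)=([x]_1+\sigma)/2$, where $\sigma$ is a uniform sign. Each $x_{t+1}$ is a convex combination of $x_t$ and $-\sigma_t$. Hence $|x_t|\le1$ and $\mathcal E=\frac1{2T}\sum_t|x_t|$.

Let $k=\lfloor\sqrt T\rfloor$ and $Z_j=\sum_{t=j}^{j+k-1}\sigma_t$ for $1\le j\le T-k$. We have
$$\sigma_t=2b_t(x_t-x_{t+1})-x_t,\qquad b_t\le\sqrt{1+T},\qquad 0\le b_t-b_{t-1}\le1.$$
Summation by parts gives
$$|Z_j|\le3\sum_{t=j}^{j+k-1}|x_t|+3\sqrt T\,(|x_j|+|x_{j+k}|).$$
The average $\bar Z$ of the $|Z_j|$ therefore satisfies $\bar Z\le36\sqrt T\,\mathcal E$.

Given $S$, the $\sigma_t$ are i.i.d. signs, possibly biased. Thus $m^2:=\mathbb E[Z_j^2\mid S]\ge k$ and $\mathbb E[Z_j^4\mid S]\le Cm^4$. It follows that $\mathbb E[\bar Z\mid S]\ge cm$ and $\mathbb E[\bar Z^2\mid S]\le m^2$. By the Paley–Zygmund inequality, $\bar Z\ge c\sqrt k$ with probability at least $c$. On this event, $\mathcal E\ge cT^{-1/4}\ge cn^{-1/3}$.

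**The case $T>n^{4/3}$.** Put $\rho=\frac1{10}\min\{n^{2/3},n^{1/\alpha}\}$. Since $\alpha<2$, we have $\rho^2\ge2n$ for large $n$. Let $\sigma$ be Bernoulli with mean $1/n$, and let
$$f'(x;\sigma)=\tfrac12\big(-\min\{1/\rho,(\rho+1-x)_+\}+\sigma\min\{x_+,\rho\}\big).$$
This is a problem, because $\rho^\alpha\le n$ and the gap is at most $(\rho+1)/(2\rho)$.

With probability at least $1/4$, every training example has $\sigma=0$. The iterates then increase and never exceed $\rho+1$. With $b_0=1$,
$$b_t-b_{t-1}\le g_t^2/b_t\le(x_{t+1}-x_t)/(2\rho),$$
so $b_t\le2$ for all $t$. The iterate therefore reaches $\rho$ within $4\rho^2+1\le T/2$ steps. From then on,
$$F'(x_t)\ge\frac12\Big(\frac\rho n-\frac1\rho\Big)\ge\frac\rho{4n}.$$
Hence $\mathcal E\ge c\rho/n\ge c\min\{n^{-1/3},n^{1/\alpha-1}\}$. ∎
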